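# Opportunistic Spectrum Access with Entangled Users: Optimal Average Regret without Collision Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $U$ secondary users who learn to share $C$ channels over $n$ slots, with $2\le U<C$ fixed. They exchange no messages, receive no collision feedback, and suffer independent false alarms at a fixed positive rate. We determine the optimal regret, averaged over uniformly distributed channel availabilities, when they may share a quantum state in advance and can store and measure it without noise.

With shared randomness alone, the average regret has order $\sqrt n$, up to logarithmic factors. With entanglement, it has order $n^{1/6}$ up to logarithmic factors if each user senses only its selected channel. It is $\Theta(\log^2 n)$ if each user senses all channels. The lower bounds cover all states and all adaptive local measurements. For two users who sense all channels, $(1+o(1))\log_2\log n$ entangled qubits per user are necessary and sufficient for polylogarithmic average regret.

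## 1. Introduction

In a cognitive radio network, secondary users transmit on channels that the primary users leave idle. They must learn which channels are most often free, and they must avoid one another.

Anandkumar, Michael and Tang [1] proposed two policies for this task. In $\rho^{\mathrm{RAND}}$, a user redraws its rank after a collision. In $\rho^{\mathrm{PRE}}$, ranks are handed out in advance and no feedback is needed. The regret of $\rho^{\mathrm{PRE}}$ is logarithmic, but its guarantee degenerates when two availabilities are close. Users with slightly different estimates then order the channels differently and collide without knowing it.

We ask how much of this loss can be removed by *anything* handed out in advance. The most general such resource in quantum theory is an entangled state. We average the regret over the availabilities, so that near-ties count in proportion to how often they occur.

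### 1.1 Summary of Results

Fix $2\le U<C$ and a false-alarm probability in $(0,1)$, and assume ideal quantum devices. Theorems 1–3 give the following optimal average regrets.

| Sensing | Shared randomness | Shared entanglement |
|---|---|---|
| Selected channel only | $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ | $\Omega((n/\log n)^{1/6})$ and $O(n^{1/6}\log^{5/3}n)$ |
| All channels | $\Theta(\sqrt n)$ | $\Theta(\log^2 n)$ |

Theorem 4 quantifies the entanglement needed by two users who sense all channels. With a state of local dimension $2d$, the optimal exponent of $n$ lies between $1/(d+4)$ and $1/(d+2)$. One Bell pair for the entire horizon thus lowers the exponent from $1/2$ to at most $1/3$. Asymptotically, each further pair halves it.

### 1.2 Related Work

**Multi-armed bandits.** Logarithmic regret at a fixed instance goes back to Lai and Robbins [2]. For one user and regular priors, Lai [3] showed that the optimal average regret has order $\log^2 n$.

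**Cognitive medium access and learning.** Observable collisions can carry messages, which brings the regret close to that of a central controller [4]. Without such feedback, Bubeck and Budzinski [5] and Bubeck, Budzinski and Sellke [6] obtained worst-case regret $O(\sqrt{n\log n})$ using shared randomness. Liu and Sellke [7] characterized the attainable gap-dependent guarantees, up to logarithmic factors and factors polynomial in $C$.

The obstruction in [5, 7] is a closed path of instances along which two users must exchange channels. We use this obstruction too. Our classical column adapts those ideas and serves as a baseline.

**Entanglement and coordination.** The state used in Section 3 is the singlet state that Cabello [8] used to distribute distinct labels. Chauvet et al. [9] used its two-user version in a two-armed bandit and computed the conflict probability for misaligned measurements. The quadratic gain over classical correlations is familiar from chained Bell inequalities [10] and the odd-cycle game [11]. Recent work finds coordination gains in routing [12] and in multi-agent reinforcement learning [13]. These works do not determine regret rates.

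## 2. System Model & Problem Formulation

**Channels and sensing.** Channel $i$ is free in slot $t$ if $W_i(t)=1$, where $W_i(t)\sim\mathrm{Bernoulli}(\mu_i)$. User $j$'s reading of it is
$$X_{i,j}(t)=W_i(t)Z_{i,j}(t),\qquad Z_{i,j}(t)\sim\mathrm{Bernoulli}(q),\quad 0<q<1.$$
All the $W$'s and $Z$'s are independent. Thus a primary user is always detected, and $1-q$ is the false-alarm probability.

In slot $t$, user $j$ selects a channel $I_j(t)$. Under *narrowband* sensing it then reads that channel. Under *wideband* sensing it reads every channel. It observes nothing else. The users know $U,C,q,n$ and share a slot clock and a channel numbering.

**Regret.** Write $\mu_{(1)}\ge\dots\ge\mu_{(C)}$ for the ordered availabilities. The loss in a slot is
$$\sum_{r\le U}\mu_{(r)}-\sum_{i\text{ selected by exactly one user}}\mu_i .$$
Let $L_t(\mu)$ be its expectation in slot $t$, and put
$$R(n;\mu)=\sum_{t\le n}L_t(\mu),\qquad \bar R(n)=\int_{[0,1]^C}R(n;\mu)\,d\mu .$$

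**Policies.** The users share a unit vector $\psi$ in a tensor product of $U$ Hilbert spaces, chosen independently of $\mu,W,Z$. Let $X_j$ be the array of all potential readings of user $j$.

A policy assigns to each selection sequence $\mathbf i=(i_1,\dots,i_n)$ a positive operator $M_j(\mathbf i\mid X_j)$ on the $j$th space. These operators sum to the identity. For every $t$, their sum over $i_{t+1},\dots,i_n$ depends on $X_j$ only through the readings made before slot $t$. Given the arrays, the selections have the law
$$\Big\langle\psi,\ \bigotimes_j M_j(\mathbf i_j\mid X_j)\,\psi\Big\rangle .$$
This covers all adaptive local measurements with arbitrary local memory.

Mixtures of policies through a shared random seed are always allowed. Since $\bar R$ is linear in the mixture, we may fix the seed in lower bounds. A policy is *classical* if it is a mixture of deterministic policies.

**Notation.** For a vector $x$, let $T(x)$ be its $U-1$ best channels and $m(x)$ its $U$th best, with ties broken by index. Put
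$$S(x)=T(x)\cup\{m(x)\},\qquad a(x)=x_{(U-1)}-x_{(U)},\qquad b(x)=x_{(U)}-x_{(U+1)} .$$
We write $a,b$ for $a(\mu),b(\mu)$, and $\Gamma=a+b$. For uniform $\mu$, the pair $(a,b)$ has density at most $C(C-1)$.

The letter $K$ denotes positive constants that depend only on $U,C,q$ and may change between occurrences. Throughout, $n$ is sufficiently large.

## 3. Proposed Algorithms

### 3.1 Entangled Ranks

There are two natural ways to rank the channels of $S(x)$:

- $\ell_0$ numbers $T(x)$ in order of index and gives $m(x)$ rank $U$. It is safe when $a$ is large.
- $\ell_1$ numbers all of $S(x)$ in order of index. It is safe when $b$ is large.

Entanglement lets the users pass continuously from one ranking to the other. Let $P$ be the permutation matrix with $Pe_{\ell_0(i)}=e_{\ell_1(i)}$. For each permutation matrix fix a skew-Hermitian logarithm $H$ with $\|H\|\le\pi$, so that $P=e^{H}$. For $\theta\in[0,1]$, the vectors
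$$v_i(x,\theta)=e^{\theta H}e_{\ell_0(i)},\qquad i\in S(x),$$
form an orthonormal basis of $\mathbb C^U$.

The users share copies of the state
$$\Psi=\frac1{\sqrt{U!}}\sum_{\tau}\operatorname{sgn}(\tau)\,e_{\tau(1)}\otimes\dots\otimes e_{\tau(U)},$$
where $\tau$ ranges over permutations. To *measure at $(x,\theta)$* is to measure one's part of a fresh copy in the basis above. The outcome is uniform on $S(x)$.

**Lemma 1 (Collisions Are Quadratic in the Mismatch).** Let each user $j$ measure at $(x_j,\theta_j)$, where $|\theta_j-\theta|\le\eta$ for some $\theta\in[0,1]$. Suppose that one of the following holds for all $j$:

1. $T(x_j)=T(\mu)$ and $m(x_j)=m(\mu)$;
2. $T(x_j)=T(\mu)$ and $\theta\le\eta$;
3. $S(x_j)=S(\mu)$ and $\theta\ge1-\eta$.

In case 2, rename the outcome $m(x_j)$ as $m(\mu)$. Then the outcomes form a permutation of $S(\mu)$, except with probability at most $K\eta^2$.

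*Proof.* Each user's vector for outcome $i$ is within $3\pi\eta$ of $v_i(\mu,\theta)$. In case 1 the matrix $H$ is the same. In cases 2 and 3, compare both vectors with $e_{\ell_0(i)}$ and $e_{\ell_1(i)}$, respectively.

The reduced state of two users is $(I-\mathrm{SWAP})/(U(U-1))$. If their vectors for outcome $i$ are $v,v'$, both obtain $i$ with probability
$$\frac{1-|\langle v,v'\rangle|^2}{U(U-1)}\le\|v-v'\|^2 .$$
Sum over outcomes and pairs of users. ∎

### 3.2 Learning Under Wideband Sensing

**Policy $\rho^{\mathrm{WIDE}}$.** The first selection is arbitrary. After each slot $t=1,2,4,\dots$, a user forms the vector $x$ of its sample means divided by $q$. It measures at $(x,\theta(x))$, where
$$\theta(x)=\frac{b(x)}{a(x)+b(x)}\qquad(0/0:=0).$$
It selects the outcome until its next measurement.

**Theorem 1 (Regret Under Wideband Sensing).** The policy $\rho^{\mathrm{WIDE}}$ has $\bar R(n)\le K\log^2n$. There is a classical policy with $\bar R(n)\le K\sqrt n$.

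*Proof.* Suppose that all estimates are within $\varepsilon$ of $\mu$ in every coordinate, and that $\Gamma>4\varepsilon$. Each estimated gap is then within $2\varepsilon$ of the true one, so
$$|\theta(x)-\theta(\mu)|=\frac{|b(x)(a-a(x))+a(x)(b(x)-b)|}{\Gamma\,(a(x)+b(x))}\le\eta:=\frac{2\varepsilon}{\Gamma}.\tag{1}$$
Lemma 1 applies with $\theta=\theta(\mu)$. Case 1 holds if $a,b>2\varepsilon$, case 2 if $b\le2\varepsilon$, and case 3 if $a\le2\varepsilon$.

When its conclusion holds, the loss is at most $2\varepsilon$ in case 2 and zero otherwise. Hence the conditional expected loss is at most
$$K\min\{1,\varepsilon^2/\Gamma^2\}+2\varepsilon\mathbf 1\{b\le2\varepsilon\}.$$
This bound is trivial when $\Gamma\le4\varepsilon$.

Take $\varepsilon$ to be the largest error after $t$ slots. Hoeffding's inequality gives $\mathbb E\varepsilon^p\le Kt^{-p/2}$ for $p=1,2,3$. So the expected loss is at most
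$$K\min\{1,(t\Gamma^2)^{-1}\}+K\min\{t^{-1/2},t^{-3/2}b^{-2}\}.$$
Its integral over $\mu$ is at most $K\log(2t)/t$. The selection is kept for at most $t$ slots, and summing over $t=1,2,4,\dots$ proves the first claim.

For the second claim, let user $j$ always select its $j$th best estimated channel. There is no loss unless $2\varepsilon\ge\Delta_{\min}:=\min_{i\ne i'}|\mu_i-\mu_{i'}|$. This event has probability at most $K\min\{1,(t\Delta_{\min}^2)^{-1}\}$, whose integral is at most $K/\sqrt t$. ∎

### 3.3 Learning Under Narrowband Sensing

Estimating $b$ accurately now requires time on a worse channel. We therefore let the basis depend on $b$ only in a thin region. Put
$$w=\Big(\frac{\log^2n}{n}\Big)^{1/3},\qquad s=\sqrt w,\qquad \delta_t=\frac{UC}{q}\sqrt{\frac{\log n}{t}},$$
$$\vartheta(x)=\Big(1-\frac{a(x)}s\Big)_+\min\Big\{1,\frac{b(x)}w\Big\}.$$

**Policy $\rho^{\mathrm{NARROW}}$.** Each user keeps a set of active channels, initially all of them. It selects uniformly in slot 1. After slot $t$ it proceeds as follows.

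1. For each active $i$, compute
$$x_i=\frac1t\sum_{t'\le t}\frac{\mathbf 1\{I_j(t')=i\}X_{i,j}(t')}{q\,p_i(t')},$$
where $p_i(t')$ is the conditional probability of selecting $i$ in slot $t'$. Order statistics of $x$ refer to active channels, and $b(x)=\infty$ if only $U$ remain.
2. Deactivate every $i$ with $x_{(U)}-x_i>2\delta_t+w\mathbf 1\{a(x)\le s+2\delta_t\}$.
3. Measure at $(x,\vartheta(x))$. If the outcome is in $T(x)$, select it. Otherwise select a uniformly random active channel outside $T(x)$.

**Theorem 2 (Regret Under Narrowband Sensing).** The policy $\rho^{\mathrm{NARROW}}$ has $\bar R(n)\le Kn^{1/6}\log^{5/3}n$. There is a classical policy with $\bar R(n)\le K\sqrt{n\log n}$.

*Proof.* We may assume that $\mu$ has distinct entries. Active channels have $p_i\ge1/(UC)$. By the Azuma–Hoeffding inequality, all estimates at all times $t$ are within $\delta_t$ of the truth, except with probability $2UC/n$. Failures contribute $O(1)$ regret.

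Condition on a history through slot $t$ with no failure, and write $\delta=\delta_t$. The next copy of $\Psi$ is independent of this history.

*Active channels.* By induction, no channel of $S(\mu)$ has been deactivated. Step 2 also gives two further facts:

- If $a\le s$, every deactivated channel has $\mu_{(U)}-\mu_i>w$.
- Every active channel has $\mu_{(U)}-\mu_i\le h:=4\delta+w\mathbf 1\{a\le s+4\delta\}$.

We always have $|a(x)-a|\le2\delta$ and $b(x)\ge b-2\delta$. If $a\le s$, the first fact shows that $\min\{b(x),w\}$ is within $2\delta$ of $\min\{b,w\}$. Therefore $|\vartheta(x)-\vartheta(\mu)|\le\eta$, where
$$\eta=\min\{1,2\delta/s\}\mathbf 1\{a\le s+2\delta\}+\min\{1,2\delta/w\}\mathbf 1\{a\le s,\ b\le w+2\delta\}.$$

*Loss in the next slot.* On the set $\{a\le2\delta,\ b\le w+4\delta\}$, which has volume at most $K\delta(w+\delta)$, bound the loss by $U$. Elsewhere Lemma 1 applies with $\theta=\vartheta(\mu)$:

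- If $a\le2\delta$, every active set equals $S(\mu)$ and case 3 holds. Each user selects its outcome.
- If $a>2\delta$, all users have $T(x)=T(\mu)$. Case 1 holds when $b>2\delta$, and case 2 holds otherwise.

Thus, except with probability $K\eta^2$, each channel of $T(\mu)$ has one user and the remaining user is on one of its active channels. The loss is then at most $h\mathbf 1\{b\le h\}$.

*Integration.* For $\delta\le1$, the bounded density of $(a,b)$ gives
$$\int\eta^2\,d\mu\le K\Big(\frac{\delta^2}s+\frac{s\delta^2}w\Big),\qquad \int h\mathbf 1\{b\le h\}\,d\mu\le K(\delta^2+sw^2+\delta w).$$
So the average loss is at most $K(\delta w+\delta^2/s+s\delta^2/w+sw^2)$, and this is trivial for $\delta>1$. Summing over $t$,
$$\bar R(n)\le K\Big(w\sqrt{n\log n}+\frac{\log^2n}{s}+\frac{s\log^2n}{w}+nsw^2\Big)\le Kn^{1/6}\log^{5/3}n .$$

For the classical policy, replace $\vartheta$ by $0$. The measurement then amounts to a shared random permutation of the ranks. The loss is at most $h\mathbf 1\{b\le h\}$ unless $a\le2\delta$, and the latter set contributes $K\sum_t\delta_t\le K\sqrt{n\log n}$. ∎

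## 4. Lower Bound on Regret

**Theorem 3 (Lower Bounds for All Policies).** In the model of Section 2:

1. Under narrowband sensing, every policy has $\bar R(n)\ge K^{-1}(n/\log n)^{1/6}$.
2. Under wideband sensing, every policy has $\bar R(n)\ge K^{-1}\log^2n$.
3. Under either kind of sensing, every classical policy has $\bar R(n)\ge K^{-1}\sqrt n$.

We show that small loss forces a user's measurement to vary slowly with $\mu$. We then exhibit loops along which it must vary by a constant amount.

### 4.1 Two Estimates for a Single User

Fix a user $j$. For an event $\mathcal G$ determined by its selections, define its *operator* and its *averaged operator* by
$$M_{\mathcal G}(X_j)=\sum_{\mathbf i\in\mathcal G}M_j(\mathbf i\mid X_j),\qquad A_{\mathcal G}(\mu)=\mathbb E_\mu M_{\mathcal G}(X_j).$$
An event $\mathcal Q$ determined by the other users' selections likewise has an operator $0\le Q\le I$ on their joint space, depending on their arrays. We use the seminorm
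$$\|A\|_*=\sup_{\|B\|\le1}|\langle\psi,(A\otimes B)\psi\rangle| ,$$
where $B$ acts on the other users' space. Positivity gives $\|A_{\mathcal G}\|_*=\mathbb P(\mathcal G)$.

The first lemma uses Witsenhausen's tensorization argument [14].

**Lemma 2 (Decoupling).** For all such events $\mathcal G$ and $\mathcal Q$,
$$\mathbb E\|(M_{\mathcal G}(X_j)-A_{\mathcal G})\psi\|^2\le\frac{\mathbb P(\mathcal G\,\triangle\,\mathcal Q)}{1-q}.$$

*Proof.* Expand $g=M_{\mathcal G}(X_j)\psi$ in the orthonormal products of the standardized entries of $X_j$. The conditional expectation of one standardized entry given $W$ has mean zero and second moment $q(1-\mu_i)/(1-q\mu_i)\le q$. The conditional expectations of distinct products remain orthogonal. Hence $\operatorname{Var}\mathbb E[g\mid W]\le q\operatorname{Var}g$.

Given $W$, the vectors $g$ and $Q\psi$ are independent. Therefore
$$(1-q)\operatorname{Var}g\le\mathbb E\|g-\mathbb E[g\mid W]\|^2\le\mathbb E\|g-Q\psi\|^2\le\mathbb P(\mathcal G\triangle\mathcal Q).$$
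The last step uses $M_{\mathcal G}^2\le M_{\mathcal G}$ and $Q^2\le Q$. ∎

Now fix a channel $i$ with $\mu_i\ge1/3$ and an interval $J$ of slots. Let $\partial_J$ denote differentiation with respect to that channel's availability in the slots of $J$ only. Let $N$ be the expected number of times user $j$ reads the channel in $J$, and let $\Lambda=\sqrt{|J|\log n}$.

The next lemma combines a score identity with the idea of Winter's gentle measurement lemma [15]. Only one of its two error probabilities appears under a square root. This asymmetry is needed for the exponent $1/6$.

**Lemma 3 (Sensitivity).** Let $\mathcal G\subseteq\mathcal H$, where $\mathcal H$ is determined by user $j$'s selections in slots up to $\min J$. Put $c=\mathbb P(\mathcal G\cap\mathcal Q)$ and $e=\mathbb P((\mathcal H\setminus\mathcal G)\cap\mathcal Q^c)$. Then
$$\|\partial_JA_{\mathcal G}\|_*\le K\Big(\sqrt{c\,\min\{N,\Lambda^2\mathbb P(\mathcal G)\}}+\Lambda e+n^{-4}\Big),\tag{2}$$
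$$|\partial_J\mathbb P(\mathcal G)|\le K\min\big\{\sqrt{|J|},\ \Lambda(c+e)+n^{-4}\big\}.\tag{3}$$

*Proof.* Define
$$Y=\sum_{t\in J}\mathbf 1\{j\text{ reads }i\text{ in slot }t\}\,\frac{W_i(t)(Z_{i,j}(t)-q)}{\mu_i(1-q)} .$$
This is a martingale sum with bounded increments. Thus $\mathbb EY^2\le KN$, $|Y|\le Kn$ and $\mathbb P(|Y|>K\Lambda)\le n^{-10}$.

For a function $f$ of one entry $X=WZ$,
$$\partial_{\mu_i}\mathbb Ef(X)=q(f(1)-f(0))=\mathbb E\Big[f(X)\frac{W(Z-q)}{\mu_i(1-q)}\Big].$$
Unread entries do not affect $M_j(\mathbf i\mid X_j)$, so
$$\partial_JA_{\mathcal G}=\mathbb E\sum_{\mathbf i\in\mathcal G}Y\,M_j(\mathbf i\mid X_j).$$
The same sum over $\mathcal H$ has mean zero, even conditionally on the other users' arrays. Indeed, for $t\in J$, the operator of the event "$\mathcal H$ occurs and $j$ reads $i$ in slot $t$" does not depend on $Z_{i,j}(t)$.

Put $Q'=I-Q$ and $\phi=M_j(\mathbf i\mid X_j)^{1/2}\psi$. For $\|B\|\le1$ it follows that
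$$\langle\psi,(\partial_JA_{\mathcal G}\otimes B)\psi\rangle=\mathbb E\sum_{\mathcal G}Y\langle\phi,(B-Q'BQ')\phi\rangle-\mathbb E\sum_{\mathcal H\setminus\mathcal G}Y\langle\phi,Q'BQ'\phi\rangle .$$
Since $B-Q'BQ'=QB+Q'BQ$, the first inner product has modulus at most $2\|\phi\|\langle\phi,Q\phi\rangle^{1/2}$. The second has modulus at most $\langle\phi,Q'\phi\rangle$. By Cauchy–Schwarz,
$$\|\partial_JA_{\mathcal G}\|_*\le2\sqrt{c\,\mathbb E[Y^2;\mathcal G]}+\mathbb E[|Y|;(\mathcal H\setminus\mathcal G)\cap\mathcal Q^c].$$
The bounds on $Y$ give (2).

The mean-zero identity also gives $\mathbb E[Y;\mathcal H\cap\mathcal Q^c]=0$. Hence
$$\partial_J\mathbb P(\mathcal G)=\mathbb E[Y;\mathcal G]=\mathbb E[Y;\mathcal G\cap\mathcal Q]-\mathbb E[Y;(\mathcal H\setminus\mathcal G)\cap\mathcal Q^c],$$
which gives (3). ∎

### 4.2 A Loop of Instances

Fix $0<s\le D\le1/20$; here $s$ is a free parameter. Draw independently and uniformly
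$$y\in[0.45,0.55],\quad u\in[s,2s],\quad v\in[D,2D],$$
together with $\mu_4,\dots,\mu_{U+1}\in[0.9,1]$ and $\mu_{U+2},\dots,\mu_C\in[0,0.1]$.

Let $(\mu_1-y,\mu_2-y,\mu_3-y)$ follow the arc
$$P_1=(u,0,-v)\to(0,0,-v)\to(0,u,-v)\to(0,u,0)\to(-v,u,0)=P_2 .$$
Its two cyclic shifts lead from $P_2$ to $P_3=(0,-v,u)$ and back to $P_1$. Call $P_1,P_2,P_3$ the *corners*. Call the first two edges of each arc *short* and the last two *long*.

The *kept channel* of the three arcs is $2$, $3$ and $1$, respectively. Its availability exceeds $\mu_{(U+1)}$ by at least $D$ on short edges and by at least $s$ on long edges. On a long edge, the moving channel is the $(U+1)$th best.

Fix a slot $t$ and write $L=L_t$. We use three facts about the loss on the loop:

- A collision costs at least $0.45$.
- Having a number of users other than two on $\{1,2,3\}$ costs at least $0.35$.
- Leaving a channel $i\in S(\mu)$ without a sole user costs at least $\mu_i-\mu_{(U+1)}$.

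For each user $j$ we track two events, taking $J=[1,t)$ and $\mathcal H$ to be the sure event.

- **Event 1:** user $j$ selects the kept channel in slot $t$. Let $\mathcal Q$ be the event that another user does so. Then $c\le KL$. Also $e\le L/D$ on short edges and $e\le L/s$ on long edges.
- **Event 2:** user $j$ selects a channel in $\{1,2,3\}$ in slot $t$. Let $\mathcal Q$ be the event that at least two other users do so. Then $c,e\le KL$.

Let $V$ be the sum, over users, arcs and these two events, of $\|A_{\mathcal G}(\text{end})-A_{\mathcal G}(\text{start})\|_*$. Let $\eta=\sum_{i\le3}L(P_i)/D$. At each corner, the selections form a permutation of $S(\mu)$ except with probability at most $\eta$.

**Lemma 4 (Variation Around the Loop).** We have $1\le K(V+\sqrt\eta)$.

*Proof.* Assume $\eta\le1$. For a fixed user, let $A_i$ be the averaged operator of selecting channel $i$, and let $A_\Sigma=A_1+A_2+A_3$. The operators $A_1(P_2)$ and $A_2(P_3)$ have seminorm at most $\eta$. Up to errors of seminorm $K(V+\eta)$,
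$$A_2(P_1)\approx A_2(P_2)\approx(A_\Sigma-A_3)(P_2)\approx(A_\Sigma-A_3)(P_3)\approx A_1(P_3)\approx A_1(P_1).$$

At $P_1$, let $\mathcal Q_j$ be the event that no user other than $j$ selects channel 1, and let $B_j$ be its averaged operator. Then
$$\sum_j\big[\mathbb P(I_j=1,\mathcal Q_j)-\mathbb P(I_j=2,\mathcal Q_j)\big]\ge1-K\eta .$$
For $i=1,2$, the event $I_j=i$ agrees with "no other user selects $i$" up to probability $\eta$. By Lemma 2, each probability in the sum is within $K\sqrt\eta$ of $\langle\psi,(A_i\otimes B_j)\psi\rangle$.

So the seminorms of $A_1(P_1)-A_2(P_1)$, summed over users, are at least $1-K\sqrt\eta$. Comparing with the chain above proves the lemma. ∎

### 4.3 Proof of Theorem 3

Let $\Omega$ be the region swept out by the loops. On it, $a\le2s$ and $b\le2D$, and either $a\ge s$ or $b\ge D$.

For $g\ge0$, a linear change of variables gives the following bounds for the random loop:
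$$\mathbb Eg(P_i)\le\frac K{sD}\int_\Omega g,\qquad \mathbb E\int_{\rm short}g\le\frac KD\int_\Omega g,\qquad \mathbb E\int_{\rm long}g\le\frac Ks\int_\Omega g.\tag{4}$$

Let $\mathcal L=\int_\Omega L_t$. Let $\mathcal N$ be the integral over $\Omega$ of the expected number of readings of the $(U+1)$th best channel, by all users, before slot $t$.

Bound $V$ by integrating (2) along the edges. On short edges, which have length at most $2s$, use $N\le t$. Now average Lemma 4, using (4) and Cauchy–Schwarz. After absorbing the term $Kn^{-4}$, we obtain
$$1\le K\left[\sqrt{\frac{\mathcal L}{sD^2}}+\sqrt{\frac{ts\mathcal L}{D}}+\frac{\sqrt{\mathcal N\mathcal L}}{s}+\frac{\sqrt{t\log n}\;\mathcal L}{s^2}\right].\tag{5}$$

*Part 1.* Take $D=1/20$, $s=(\log n/n)^{1/6}$ and $w=n^{-1/3}$. Suppose that $\bar R(n)\le\kappa/s$ for some $\kappa\le1$. Then some slot $t\le n$ has $\mathcal L\le\kappa/(ns)$.

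A slot in which the $(U+1)$th best channel is read has loss at least $b$. Splitting $\Omega$ at $b=w$ therefore gives
$$\mathcal N\le K\big(nsw+\bar R(n)/w\big)\le K\big(nsw+1/(sw)\big).$$
Since $w\le s^2$ and $ns^4w\ge1$, we get $\mathcal N\mathcal L/s^2\le K\kappa$. The first two terms of (5) are at most $K\sqrt\kappa$, and the last is at most $\kappa$. Hence $\kappa\ge1/K$.

*Part 2.* Take $t\ge\sqrt n$ and $D=s\in[t^{-1/5},1/20]$. Then $\mathcal N\le Kts^2$, and (5) gives $1\le K(\sqrt{t\mathcal L}+t\mathcal L)$. So $\mathcal L\ge1/(Kt)$.

On $\Omega$ we have $s\le\max\{a,b\}\le2s$, so the regions for dyadic values of $s$ are disjoint up to null sets. Therefore $\int L_t\,d\mu\ge\log t/(Kt)$. Sum over $t\in[\sqrt n,n]$.

*Part 3.* Fix the seed. The policy is then deterministic, and $A_{\mathcal G}$ is the scalar $p=\mathbb P(\mathcal G)$. Take $s=D=1/20$.

For each tracked event, Lemma 2 gives $p(1-p)\le KL$, and (3) gives $|\partial_Jp|\le K\sqrt t$. The function $f(p)=3p^2-2p^3$ satisfies $f'(p)=6p(1-p)$ and $|f(p)-p|\le p(1-p)$. Integrating the derivative of $f(p)$ along each arc gives
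$$V\le K\Big(\sqrt t\oint L+\eta\Big).$$
Lemma 4 and (4) now give $1\le K(\sqrt t\,\mathcal L+\sqrt{\mathcal L})$. So $\mathcal L\ge1/(K\sqrt t)$, and we sum over $t$. ∎

## 5. Regret Under Limited Entanglement

The policy $\rho^{\mathrm{WIDE}}$ uses a fresh state at each time scale. For two users, exponentially fewer qubits suffice for polylogarithmic regret.

Say that a policy has *dimension $2d$* if it is a mixture of policies whose Hilbert spaces each have dimension at most $2d$. This restricts only the initially shared state. Shared randomness and local memory remain unlimited.

**Theorem 4 (Regret versus Entanglement).** Let $U=2$ with wideband sensing. For every integer $d\ge1$, the optimal average regret $\bar R_d(n)$ among policies of dimension $2d$ satisfies
$$\frac{n^{1/(d+4)}}{Kd^3\log n}\le\bar R_d(n)\le Kd^5\,n^{1/(d+2)}\log^2n,$$
where $K$ does not depend on $d$.

Polylogarithmic average regret therefore requires $d=\Omega(\log n/\log\log n)$, and $d=\lceil\log n\rceil$ achieves it. Both correspond to $(1+o(1))\log_2\log n$ qubits per user.

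### 5.1 Proof of the Upper Bound

*Commuting observables.* There are $2d$ strings in $\{\pm1\}^d$ with at most one sign change. This set is closed under negation, and it can be listed so that consecutive strings differ in one coordinate. Label a basis of $\mathbb R^{2d}$ by these strings. Let $O_r(0)$ be the diagonal matrix of their $r$th coordinates.

By bubble sort, negating all labels is a product of $M\le2d^2$ exchanges of two labels that differ in one coordinate. Realize each exchange by rotating the plane of the two labelled vectors through a right angle. This moves only one observable, since all the others are scalar on that plane.

Divide $[0,1]$ into $2M+1$ intervals of length $\eta_0=1/(2M+1)$. Perform the rotations at constant speed in the even-numbered intervals. We obtain real symmetric involutions $O_r(\theta)$ with three properties:

- Each is $Kd^2$-Lipschitz in $\theta$.
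- Each equals $O_r(0)$ on $[0,\eta_0]$ and $-O_r(0)$ on $[1-\eta_0,1]$.
- If $r\ne r'$ and $|\theta-\theta'|\le\eta_0$, then $O_r(\theta)$ and $O_{r'}(\theta')$ commute. Indeed, they commute at equal parameters, and one of them is constant between $\theta$ and $\theta'$.

*The policy.* The users share $\psi=(2d)^{-1/2}\sum_ie_i\otimes e_i$. Put $t_r=\lceil n^{(r+1)/(d+2)}\rceil$ for $1\le r\le d+1$. Through slot $t_1$ they follow the classical policy of Theorem 1.

After slot $t_r$, for $r\le d$, each user computes $x$ and $\theta(x)$ as in $\rho^{\mathrm{WIDE}}$. Let $\delta=q^{-1}\sqrt{\log n/t_r}$. Let $\sigma(x)=1$ if the best channel of $x$ has a larger index than the second best, and $\sigma(x)=0$ otherwise.

- If $a(x)+b(x)\le12\delta/\eta_0$, the user makes no measurement and selects arbitrarily.
- Otherwise it makes the two-outcome projective measurement $O_r(\sigma(x)\theta(x))$. User 1 takes its best channel on outcome $+1$ and its second best on $-1$. User 2 does the reverse.

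The selections are kept through slot $t_{r+1}$.

*Analysis.* Except with probability $K/n$, the estimates at every stage are within that stage's $\delta$. Condition on arrays for which this holds.

Whenever a user measures, $\Gamma\ge8\delta/\eta_0$. By (1), $|\theta(x)-\theta(\mu)|\le2\delta/\Gamma\le\eta_0/4$, and one of the three cases in the proof of Theorem 1 holds.

In each case we may regard the user as measuring $O_r(\sigma(\mu)\theta(x))$, with "best" meaning the true best channel. In case 1, $\sigma(x)=\sigma(\mu)$. In case 2, both observables equal $O_r(0)$. In case 3, reversing the two channels reverses both the sign of the observable and the meaning of its outcomes.

All parameters used by one user are therefore within $\eta_0/2$ of one another, so its observables commute. Consequently the outcomes at stage $r$ have the same joint law as on a fresh state.

Both users measure if $\Gamma>16\delta/\eta_0$. If their observables are $O,O'$, their outcomes differ with probability
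$$\tfrac14\|((O-O')\otimes I)\psi\|^2\le Kd^4\delta^2/\Gamma^2 .$$
The expected loss per slot is thus at most $K\min\{1,d^4\delta^2/\Gamma^2\}+2\delta\mathbf 1\{b\le2\delta\}$. Its integral is at most $Kd^4\log^2n/t_r$. Hence
$$\bar R(n)\le K\sqrt{t_1}+Kd^4\log^2n\sum_{r\le d}\frac{t_{r+1}}{t_r}\le Kd^5n^{1/(d+2)}\log^2n .\qquad∎$$

### 5.2 Proof of the Lower Bound

We record one user's decisions at $d+1$ widely separated times. Going around the loop negates this string. Lemma 3 allows the underlying measurement to change essentially only through flips of single coordinates, and dimension $2d$ leaves too few likely strings for such flips to connect a string to its negative.

Fix the seed. Put
$$k=d+1,\qquad\lambda=\lfloor(n/2)^{1/(k+3)}\rfloor,\qquad\beta=k\bar R(n)\log n .$$
It suffices to prove $\beta\ge\lambda/(Kk^2)$. By Theorem 3 we may assume that $\lambda\ge2$ and $\beta\ge1$.

**Step 1: times and a loop.** Let $T_r=\lambda^{r+3}$ for $1\le r\le k$. Choose slots $t_r\in[T_r,2T_r)$ with $\int L_{t_r}\,d\mu\le\bar R(n)/T_r$. Put $t_0=1$, $J_r=[t_{r-1},t_r)$ and $\Lambda_r=\sqrt{2T_r\log n}$.

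Use the loops with $s=D=1/20$. On each arc, define two strings $z,z'\in\{\pm1\}^k$:

- $z_r=+1$ exactly when user 1 selects the kept channel in slot $t_r$;
- $z'_r=-1$ exactly when user 2 selects the kept channel in slot $t_r$.

Let $\epsilon_r=K\sum_{r'\ge r}L_{t_{r'}}$ and $\epsilon_{k+1}=0$. Then $\mathbb P(z_{\ge r}\ne z'_{\ge r})\le\epsilon_r$. At a corner, the strings $z$ of the two adjoining arcs are negatives of each other, except with probability at most $\epsilon_1$.

Let $\bar\epsilon_r=\oint\epsilon_r+\sum_i\epsilon_r(P_i)$. By (4), $\mathbb E\sum_rT_r\bar\epsilon_r\le Kk\bar R(n)$. We may therefore fix a loop with
$$\Lambda_r^2\,\bar\epsilon_r\le K\beta\qquad\text{for all }r.\tag{6}$$

**Step 2: derivatives.** Let $A_\zeta$ be the averaged operator of $\{z=\zeta\}$. Along an edge, differentiation is $\sum_r\partial_{J_r}$. Apply Lemma 3 on $J_r$ with $\mathcal H=\{z_{<r}=\zeta_{<r}\}$, in two ways.

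First take $\mathcal G=\{z=\zeta\}$ and $\mathcal Q=\{z'_{\ge r}\ne\zeta_{\ge r}\}$. The values of $c$, and also those of $e$, sum over $\zeta$ to at most $\epsilon_r$. So for any set $E$ of strings, Cauchy–Schwarz gives
$$\sum_{\zeta\in E}\|\partial_{J_r}A_\zeta\|_*\le K\Lambda_r\big(\sqrt{\epsilon_r\mathbb P(z\in E)}+\epsilon_r\big),\qquad \sum_\zeta|\partial_{J_r}\mathbb P(z=\zeta)|\le K\Lambda_r\epsilon_r.\tag{7}$$

Next let $\zeta^r$ be $\zeta$ with coordinate $r$ flipped. Take $\mathcal G=\{z\in\{\zeta,\zeta^r\}\}$ and $\mathcal Q=\{z'_{>r}\ne\zeta_{>r}\}$. The same argument gives
$$\sum_{\{\zeta,\zeta^r\}}\|\partial_{J_r}(A_\zeta+A_{\zeta^r})\|_*\le K\Lambda_r\big(\sqrt{\epsilon_{r+1}}+\epsilon_{r+1}\big).\tag{8}$$
In (7) and (8) we have omitted additive terms $K2^kn^{-4}$. Since $2^k\le n$, they total at most $K/\lambda^2$ over all $r$ and are absorbed below.

**Step 3: few strings are likely.** Put $\gamma=\beta/\lambda^2$. By (6) and (7), the law of $z$ moves by at most $K\gamma$ in total variation along each arc. At each of the three corners it is negated, up to the same error. So the law at every point of the loop is within $K\gamma$ both of the law at the start $P_1$ and of that law's negation.

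At $P_1$, let $B_\zeta$ be the averaged operator of $\{z'=\zeta\}$. Sum Lemma 2 over $\zeta$ and apply Cauchy–Schwarz. This gives
$$\sum_\zeta\langle\psi,(A_\zeta\otimes B_\zeta)\psi\rangle\ge1-K\sqrt{\epsilon_1(P_1)}\ge1-K\gamma.\tag{9}$$
Each term is at most $\mathbb P(z=\zeta)\min\{1,\operatorname{tr}B_\zeta\}$, and $\sum_\zeta\operatorname{tr}B_\zeta\le2d$. Hence the $2d$ most likely strings have total probability at least $1-K\gamma$.

Let $G$ be the intersection of this set of strings with its negation. Then $G=-G$ and $|G|\le2d$. Moreover, $\mathbb P(z\notin G)\le K\gamma$ all along the loop.

**Step 4: a sign that cannot turn.** No path of single flips inside $G$ joins a string to its negative. Otherwise take a shortest such path, which has length at least $k$. Its first $k$ strings are distinct, and by minimality no two of them are negatives of each other. Together with their negatives they give $2k>2d$ elements of $G$, a contradiction.

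So there is an odd function $F:G\to\{\pm1\}$ that is constant on the connected components of $G$. Set $F=0$ outside $G$, and let $A_F=\sum_\zeta F(\zeta)A_\zeta$.

For each $r$, group the strings into pairs $\{\zeta,\zeta^r\}$. If both lie in $G$, their coefficients agree. If only $\zeta$ does, write $A_\zeta=(A_\zeta+A_{\zeta^r})-A_{\zeta^r}$. Then (8), together with (7) for $E=G^c$, gives
$$\|\partial_{J_r}A_F\|_*\le K\Lambda_r\big(\sqrt{\epsilon_{r+1}}+\sqrt{\gamma\epsilon_r}+\epsilon_r\big).$$
By (6) and Cauchy–Schwarz, the total variation of $A_F$ along the arcs is at most $Kk(\sqrt{\beta/\lambda}+\beta/\lambda)$.

Since $F$ is odd, $A_F$ changes sign at each corner, up to an error $K\gamma$. There are three corners, so
$$2\|A_F(P_1)\|_*\le Kk\big(\sqrt{\beta/\lambda}+\beta/\lambda\big).$$
On the other hand, testing against $\sum_\zeta F(\zeta)B_\zeta$ and using (9) gives $\|A_F(P_1)\|_*\ge1-K\gamma$. Together these imply $\beta\ge\lambda/(Kk^2)$. ∎

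## 6. Conclusion

**Summary.** With noisy sensing and no collision feedback, no classical pre-allocation brings the average regret below order $\sqrt n$. Ideal entanglement lowers it to $n^{1/6}$, up to logarithmic factors, under narrowband sensing, and to $\log^2n$ under wideband sensing. No shared state improves these rates. Two wideband users need about $\log_2\log n$ Bell pairs for polylogarithmic regret.

**Outlook.** The guarantees are averages over $\mu$, and we claim no worst-case bound at tied availabilities. The logarithmic gap in the narrowband case and the best dependence on $U$ and $C$ remain open. So do the entanglement required by three or more users and the optimal regret with noisy quantum memory.
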